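\documentclass[12pt]{article}
\usepackage{amsmath, amsfonts, amssymb, amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}[lemma]{Corollary}
\newtheorem{definition}[lemma]{Definition}

\def\BB{\mathcal{B}}
\def\CC{\mathcal{C}}
\def\DD{\mathcal{D}}
\def\PP{\mathcal{P}}

\begin{document}
\title{The sharp upper bound on the dimension of the Lisbon voting system with $n\ge 27$ member states and arbitrary populations}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The dimension of the voting system of the Council of the European Union under the Treaty of Lisbon depends on the populations of the member states. Chen, Cheung \& Ng (2019) bounded it by $25$ for four data sets with $28$ states and by $1362$ for one with $27$ states. Ley, Merkert \& Strautz (2026) showed by computer that it equals $8$ for the data of 2014, 2020, 2021 and 2026. We find the best bound that holds for all populations: for every $n\ge27$, the largest possible dimension with $n$ states of positive population is exactly $n-2$. The populations we use to attain this value are artificial. For $n\ge27$ we also prove the bound $25$ when no state has more than a quarter of the total population, and the bound $8$ under two linear inequalities which all five data sets of Chen, Cheung \& Ng satisfy. None of the proofs needs a computer.
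\end{abstract}

\section{Introduction}
The Treaty of Lisbon lets the Council of the European Union (EU) adopt a motion by a double majority of states and of citizens, with the proviso that fewer than four states can never block. Because of this proviso, many weighted games may be needed to write the rule as their intersection. The least such number is the dimension of the rule. For the populations of 2014, Kurz \& Napel \cite{KN} placed it between $7$ and $13368$. Chen, Cheung \& Ng \cite{CCN} found a representation of the union of two weighted games which gives the upper bound $24$ for 2014 and $25$ for 2016--2018, but only $1362$ for 2018 without the United Kingdom. Kober \& Weltge \cite{KW} raised the lower bound for 2014 to $8$. Recently Ley, Merkert \& Strautz \cite{LMS} found matching representations by a computer search, and proved that the dimension is $8$ for the data of 2014, 2020, 2021 and 2026. Each of these upper bounds concerns one population table and has to be recomputed when the populations or the membership change.

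In this article we treat all populations at once. We prove that with $n\ge27$ states of positive population the dimension is at most $n-2$ (Theorem \ref{upper}), and that $n-2$ is attained for every such $n$ (Theorem \ref{lower}). Thus the best bound valid for all populations is $25$ for $27$ states and $26$ for $28$ states. If no state has more than a quarter of the total population, the bound $25$ holds for every $n\ge 27$ (Corollary \ref{quarter}). Our starting point is an explicit representation of the union of a weighted game and a game with equal weights (Theorem \ref{rep}). It is less general than Theorem 1 of \cite{CCN}, where the second game is any weighted game, but its size is polynomial in $n$ for each fixed size of the blocking minority, and of optimal order. It yields eight games for each data set of \cite{CCN}, so it also gives a proof by hand of the upper bound of \cite{LMS} for 2014.

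\section{Notations and definitions}
Let $N=\{1,\ldots,n\}$. For a vector $y$ and a set $S$ of indices we write $y(S)=\sum_{j\in S}y_j$.

\begin{definition}
A simple game $v$ on $N$ divides the subsets of $N$ into winning and losing coalitions, in such a way that $N$ wins, $\emptyset$ loses, and supersets of winning coalitions win. It is the weighted game $[q;y_1,\ldots,y_n]$, where all $y_j\ge0$, if $S$ wins exactly when $y(S)\ge q$.
\end{definition}

\begin{definition}
A coalition wins in $v\wedge v'$ if it wins in both games, and in $v\vee v'$ if it wins in at least one. The dimension $\dim v$ is the least number of weighted games whose intersection $\wedge$ is $v$.
\end{definition}

It is convenient to look at the players who oppose a motion.

\begin{definition}
A set $B\subseteq N$ blocks $v$ if $N\setminus B$ loses, and $\BB(v)$ denotes the family of blocking sets. A threshold family on a finite set $R$ is a family $\{B\subseteq R: y(B)>\theta\}$, where all $y_j\ge 0$ and $\theta$ is real.
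\end{definition}

We have $\BB(v\wedge v')=\BB(v)\cup\BB(v')$ and $\BB(v\vee v')=\BB(v)\cap\BB(v')$. A set $B$ blocks $[q;y_1,\ldots,y_n]$ exactly when $y(B)>y(N)-q$. So the blocking families of weighted games are the nonempty threshold families on $N$ that do not contain $\emptyset$. Hence \emph{$\dim v$ is the least number of threshold families whose union is $\BB(v)$.}

\begin{definition}
A trade $B_1,\ldots,B_r\to C_1,\ldots,C_r$ consists of two lists of sets such that each player occurs equally often in both.
\end{definition}

If a threshold family contains all the $B_i$ of a trade, then it contains some $C_i$, because $\sum y(B_i)=\sum y(C_i)$. This is the standard trading argument; see \cite{TZ}.

\section{The voting rule and the data sets}
Write $v_j=[j;1,\ldots,1]$. Consider $n\ge27$ states with populations $w_1\ge\cdots\ge w_n>0$, and put $v_{\rm pop}=[0.65\,w(N);w_1,\ldots,w_n]$. The Lisbon rule is
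$$v_{EU}=v_{\lceil 0.55n\rceil}\wedge(v_{\rm pop}\vee v_{n-3}).$$
(The Treaty also asks for fifteen supporters, which is automatic for $n\ge27$.) Put
$$t=0.35\,w(N),\qquad m=\lfloor 0.45n\rfloor+1\ge 13 .$$
Then
\begin{equation}\label{block}
\BB(v_{EU})=\{B:|B|\ge m\}\cup\{B:|B|\ge4,\ w(B)>t\}.
\end{equation}
Of the population tables in \cite{CCN} we shall need only the sums in Table 1. In its last row the remaining $27$ states have been renumbered by size.

\begin{table}[ht]
\centering\small
\caption{Sums computed from Tables 1--4 of \cite{CCN}}
\medskip
\begin{tabular}{lrrr}
Data set & $w_1+w_5+w_6$ & $w_2+w_4+w_5$ & $\lfloor t\rfloor$\\ \hline
2014 & 165,783,419 & 173,147,037 & 177,595,812\\
2016 & 166,582,992 & 173,836,103 & 178,597,011\\
2017 & 167,021,656 & 174,105,567 & 179,032,590\\
2018 & 167,485,989 & 174,365,218 & 179,448,838\\
2018 without UK & 140,350,308 & 151,857,932 & 156,265,535
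\end{tabular}
\end{table}

\section{Realization of a blocking minority by weighted games}
We use two constructions. The first supplies threshold families, and the second assembles them into a representation.

\begin{itemize}
\item[I)] Let $R$ be a finite set with positive weights $w_j$, and let $s$ be real. The following are threshold families on $R$.
\begin{itemize}
\item[(T1)] $\{C:|C|\ge2,\ w(C)>s\}$. If $s\le0$, only the condition $|C|\ge2$ matters. If $s>0$, take $y_j=\min(w_j,s)$ and $\theta=s$. Then no single player exceeds $\theta$. For $|C|\ge2$, either $y(C)=w(C)$, or some member of $C$ has $w_j>s$ and both sums exceed $s$.
\item[(T2)] $\{C:|C|>h\}\cup\{C:|C|=h,\ w(C)>s\}$ for an integer $h$. Take $y_j=K+w_j$ and $\theta=hK+s$ with $K$ large.
\item[(T3)] $\{C:|C|\ge3,\ |C\cap Y|\ge2\}$ for a set $Y\subseteq R$. Take $y_j=|R|$ on $Y$, $y_j=1$ elsewhere, and $\theta=2|R|$.
\end{itemize}
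Next let $F$ and $R$ be disjoint subsets of $N$, and let $\CC$ be a threshold family on $R$. Its \emph{lift}
$$F*\CC=\{B\subseteq N: F\subseteq B,\ B\cap R\in\CC\}$$
is a threshold family on $N$. To see this, give the players of $F$ a large weight $K$, give those outside $F\cup R$ weight $0$, and raise the threshold by $|F|K$. If $F\cup C$ blocks a game for every $C\in\CC$, then every member of $F*\CC$ blocks that game. We allow $F=\emptyset$.

\item[II)] Let $v=[q;w_1,\ldots,w_n]$ be any weighted game with $w_1\ge\cdots\ge w_n>0$, and let $2\le b\le n$. With $t=w(N)-q$, a set $B$ blocks $v\vee v_{n-b+1}$ exactly when $|B|\ge b$ and $w(B)>t$. Let
$$\DD=\{D\subseteq N:|D|=b-1,\ w(D)>t\}.$$
An \emph{initial segment} of a set consists of its $r$ smallest indices, for some $r\ge0$. Let $\PP$ consist of $\emptyset$ and of all initial segments, with at most $b-2$ elements, of members of $\DD$. For $F\in\PP$ put, with $\max\emptyset=0$,
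\begin{align*}
R_F&=\{j>\max F: F\cup\{j\}\notin\PP\},\\
\CC_F&=\{C\subseteq R_F:|C|\ge b-|F|,\ w(C)>t-w(F)\}.
\end{align*}

Each $\CC_F$ is a threshold family. For $|F|=b-2$ this is (T1). For $|F|<b-2$, every $C\subseteq R_F$ with $b-1-|F|$ elements has $w(C)\le t-w(F)$, since otherwise $F\cup C\in\DD$ and $F\cup\{\min C\}\in\PP$. So either $\CC_F$ is empty, or its cardinality condition follows from its weight condition.

The lifts $F*\CC_F$ consist of blocking sets. Conversely, let $B$ block, let $F$ be its longest initial segment in $\PP$, and let $j=\min(B\setminus F)$. Then $j\in R_F$. Every $j'>j$ also lies in $R_F$. Indeed, if $F\cup\{j'\}$ were in $\PP$, as an initial segment of $D\in\DD$, then replacing $j'$ by $j$ in $D$ would show that $F\cup\{j\}\in\PP$. Hence $B\setminus F\in\CC_F$ and $B\in F*\CC_F$.

Finally, the members of $\PP$ with $r$ elements lie in $\{1,\ldots,n-b+1+r\}$, so
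$$|\PP|\le\sum_{r=0}^{b-2}\binom{n-b+1+r}{r}=\binom n{b-2}.$$
\end{itemize}

When $\CC_F\ne\emptyset$, let $v^F$ be the weighted game with blocking family $F*\CC_F$. We have proved the following.

\begin{theorem}\label{rep}
Let $v$ be a weighted game with weights $w_1\ge\cdots\ge w_n>0$, and let $2\le b\le n$. Then
$$v\vee v_{n-b+1}=\bigwedge_{F\in\PP,\ \CC_F\neq\emptyset}v^F .$$
In particular, $\dim(v\vee v_{n-b+1})\le|\PP|\le\binom n{b-2}$.
\end{theorem}

\section{Upper bounds on the dimension of the EU system}

\subsection{The 2014--2018 data, with and without UK}
\begin{corollary}\label{eight}
Let $n\ge27$. If $w_1+w_5+w_6\le t$ and $w_2+w_4+w_5\le t$, then $\dim v_{EU}\le8$.
\end{corollary}
\begin{proof}
Apply Theorem \ref{rep} to $v_{\rm pop}$ with $b=4$. The two inequalities give
$$\PP\subseteq\{\emptyset,\{1\},\{2\},\{1,2\},\{1,3\},\{1,4\},\{2,3\}\}.$$
The eighth game is $v_{\lceil0.55n\rceil}$.
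\end{proof}

By Table 1, this applies to all five data sets of \cite{CCN}.

\subsection{Blocking minorities of three}
For arbitrary populations, Theorem \ref{rep} gives only a quadratic bound. To do better we fix the largest member of a blocking set, which leaves a problem with a blocking minority of three.

\begin{lemma}\label{three}
Let $x_1\ge\cdots\ge x_r>0$ with $r\ge4$, and let $s$ be real. Let $c$ be the least number of threshold families whose union is
$$\CC=\{C\subseteq\{1,\ldots,r\}:|C|\ge3,\ x(C)>s\}.$$
\begin{enumerate}
\item[(a)] If $x_j+\cdots+x_r\le s$, then $c\le j-1$.
\item[(b)] If $x_j+x_{j+1}\le s$, then $c\le j$.
\item[(c)] In all cases $c\le\lfloor (r-1)/2\rfloor$.
\item[(d)] Let $0\le a<h<j\le r$ and $h\ge2$. If $x_{h-1}+x_h>s$ and $x_{a+1}+(x_j+\cdots+x_r)\le s$, then $c\le a+j-h$.
\end{enumerate}
\end{lemma}
\begin{proof}
For each $i$, the family $\CC_i=\{C\in\CC:i\in C\}$ is a lift of a family (T1).

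(a) The families $\CC_1,\ldots,\CC_{j-1}$ cover $\CC$.

(b) Use the same families. The remaining members of $\CC$ lie in $\{j,\ldots,r\}$, where $x(C)>s$ implies $|C|\ge3$. One more lift covers them.

(c) Put $h=\lfloor(r-1)/2\rfloor$, so that $h+3\le r\le 2h+2$. By (b) we may assume $x_h+x_{h+1}>s$. Then any four players of $\{1,\ldots,h+3\}$ have weight above $s$. So the members of $\CC$ inside this set form a family (T2). Its lift and $\CC_{h+4},\ldots,\CC_r$ cover $\CC$, and these are $r-h-2\le h$ families.

(d) Take $\CC_i$ for $i\le a$ and for $h<i<j$. Add the family (T3) with $Y=\{1,\ldots,h\}$, which lies in $\CC$ because $x_{h-1}+x_h>s$. These are $a+j-h$ families. An uncovered member of $\CC$ would consist of at most one player from $\{a+1,\ldots,h\}$ and of players from $\{j,\ldots,r\}$. Its weight would be at most $s$, which is impossible.
\end{proof}

\subsection{Arbitrary populations}
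For $1\le i\le4$, let $c_i$ be the number $c$ of Lemma \ref{three} for the weights $w_{i+1},\ldots,w_n$ and $s=t-w_i$. By lifting with $F=\{i\}$, the sets $B$ with $|B|\ge4$, $w(B)>t$ and $\min B=i$ are covered by $c_i$ threshold subfamilies of $\BB(v_{EU})$. Parts (b) and (c) of the lemma give
\begin{equation}\label{ci}
c_i\le j-i\quad\mbox{if }i<j<n\mbox{ and }w_i+w_j+w_{j+1}\le t,
\end{equation}
\begin{equation}\label{half}
c_1\le\left\lfloor\frac{n-2}2\right\rfloor,\qquad c_2\le\left\lfloor\frac{n-3}2\right\rfloor,\qquad c_1+c_2\le n-3 .
\end{equation}
For $p\in\{2,4\}$ we also have
\begin{equation}\label{sum}
\dim v_{EU}\le 2+c_1+\cdots+c_p\quad\mbox{if }w_{p+1}+w_{p+2}+w_{p+3}\le t .
\end{equation}
The two additional families in (\ref{sum}) are $\{B:|B|\ge m\}$ and the lift of $\{C\subseteq\{p+1,\ldots,n\}:w(C)>t\}$, all of whose members have at least four players.

\begin{theorem}\label{upper}
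For every $n\ge27$ and all positive populations, $\dim v_{EU}\le n-2$.
\end{theorem}
\begin{proof}
Since $3t>w(N)$, there are no three disjoint sets of weight above $t$.

\medskip\noindent
\emph{Case 1: $w_5+w_6+w_7>t$.} Any three of the first seven states have weight above $t$. So every set of weight above $t$ contains at least two of these seven states. For each of the $21$ pairs $F$ among them, $\{B\supseteq F:|B|\ge4,\ w(B)>t\}$ is a lift of a family (T1). By (\ref{block}), $\dim v_{EU}\le22$.

\medskip\noindent
\emph{Case 2: $w_5+w_6+w_7\le t<w_3+w_4+w_5$.} We use (\ref{sum}) with $p=4$. If $w_1+w_8+w_9\le t$, then $c_i\le8-i$ for $i\le 4$ by (\ref{ci}), and $\dim v_{EU}\le24$. Otherwise $\{1,8,9\}$ and $\{3,4,5\}$ both have weight above $t$, so $w_2+w_6+w_7\le t$. Then $c_i\le6-i$ for $i=2,3,4$, and $\dim v_{EU}\le c_1+11\le n-2$ by (\ref{half}).

\medskip\noindent
\emph{Case 3: $w_3+w_4+w_5\le t$.} Now $\dim v_{EU}\le2+c_1+c_2$. Put $u=\lfloor(n-3)/2\rfloor\ge12$. By (\ref{half}) we are done unless $c_2=u$, so assume this. Write $x_j=w_{j+2}$, $r=n-2$, $s=t-w_2$ and
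$$H=x_1+\cdots+x_{u-1},\qquad \Lambda=x_u+\cdots+x_r .$$

We claim that $H\le t$. Suppose that $H>t$. Since $w(N)=20t/7$ and $w_1\ge w_2=t-s$, we have $H+\Lambda\le 6t/7+2s<6H/7+2s$, that is,
\begin{equation}\label{budget}
H+7\Lambda<14s .
\end{equation}
As $c_2>u-1$, parts (a) and (b) of Lemma \ref{three} give
$$\Lambda>s,\qquad x_{u-1}+x_u>s .$$
Put $z=x_{u-1}$ and $\Lambda'=x_{u+1}+\cdots+x_r$. Then $2z>s$ and $\Lambda'<\Lambda-s+z$.

For $a=0,\ldots,5$, apply part (d) with $h=u$ and $j=2u-1-a$. Since $a+j-h=u-1<c_2$, we get
$$x_{a+1}+(x_{2u-1-a}+\cdots+x_r)>s .$$
Write $r=2u+\varepsilon$ with $\varepsilon\in\{1,2\}$. The bracket consists of the $a+2+\varepsilon$ smallest of the $u+\varepsilon$ terms of $\Lambda'$. So it is at most
$$\frac{a+2+\varepsilon}{u+\varepsilon}\,\Lambda'\le\frac{a+4}{u+2}\,\Lambda'\le\frac{a+4}{14}\,\Lambda' .$$
Summing over $a$ gives $x_1+\cdots+x_6>6s-\frac{39}{14}\Lambda'>6s-3\Lambda'$. The sum $H$ has at least five more terms, each at least $z$. Hence
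$$H>6s-3(\Lambda-s+z)+5z=9s+2z-3\Lambda>10s-3\Lambda .$$
Thus $H+7\Lambda>10s+4\Lambda>14s$, contrary to (\ref{budget}). This proves the claim.

Since $0.45n<(n-2)/2\le u+1$, we have $m\le u+1$. By the claim, any set of at most $m-2$ states from $\{3,\ldots,n\}$ has weight at most $t$. Therefore the family
$$\{B:|B|\ge m\}\cup\{B:|B|=m-1,\ w(B)>t\}$$
contains every blocking set that avoids states $1$ and $2$, as well as every set with at least $m$ members. It is of type (T2) and lies in $\BB(v_{EU})$. So $\dim v_{EU}\le1+c_1+c_2\le n-2$.
\end{proof}

\subsection{Populations without a dominant state}
\begin{corollary}\label{quarter}
If $n\ge27$ and $w_1\le w(N)/4$, then $\dim v_{EU}\le25$.
\end{corollary}
\begin{proof}
Scale so that $w(N)=100$ and $t=35$. Averaging over $w_2,\ldots,w_{16}$ and over $w_3,\ldots,w_{12}$ gives
\begin{align*}
w_1+w_{15}+w_{16}&\le w_1+\tfrac2{15}(100-w_1)\le35,\\
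w_2+w_{11}+w_{12}&\le w_2+\tfrac2{10}(100-2w_2)\le35 .
\end{align*}
So $c_1\le14$ and $c_2\le9$ by (\ref{ci}). The three cases of the last proof give the bounds $22$, $\max(24,c_1+11)$ and $2+c_1+c_2$. None of them exceeds $25$.
\end{proof}

\section{Sharpness of the upper bound}
\begin{theorem}\label{lower}
For every $n\ge27$ there are positive integer populations for which $\dim v_{EU}=n-2$.
\end{theorem}

Following Kober \& Weltge \cite{KW}, we regard the games in a representation as colours and restrict them by trades. The simplest trade below is a variant of one used by O'Dwyer \& Slinko \cite{OS} and Kurz \cite[Proposition 3.6]{K}. We also need the next lemma. It is a quantitative form of the familiar argument that the Kneser graph on the pairs from an $\ell$-set has chromatic number $\ell-2$.

\begin{lemma}\label{graph}
Suppose that the edges of the complete graph on $\ell$ vertices are covered by $r$ graphs, none of which has two disjoint edges, together with $q$ further edges. If $r\le\ell-3$, then $q\ge\binom{\ell-r}2$. In all cases $r+q/3\ge\ell-2$.
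\end{lemma}
\begin{proof}
We may assume $r\le\ell-3$. Each of the graphs is a star or a triangle. If $\sigma$ of them are stars, deleting their centres shows that
$$q\ge\binom{\ell-\sigma}2-3(r-\sigma)\ge\binom{\ell-r}2,$$
because $\binom{x+1}2-\binom x2\ge3$ for $x\ge3$. The last assertion follows from $\binom{\delta+2}2\ge3\delta$ for the integer $\delta=\ell-2-r$.
\end{proof}

\subsection{The populations}
Put $k=\lceil n/2\rceil-3$ and $\ell=\lfloor n/2\rfloor+1$. Then
$$k+\ell=n-2,\qquad k\ge11,\qquad \ell-k\in\{3,4\},\qquad 13\le m\le\ell-1 .$$
We take the following states:
\begin{itemize}
\item two \emph{giants} $g_1,g_2$, each of population $7n^2-5n+1$;
\item a set $M$ of nine states, each of population $n$;
\item a set $T$ of $\ell-9$ states, each of population $1$;
\item a set $A$ of $k$ states with integer populations at least $5n$, chosen so that $w(N)=20n^2$.
\end{itemize}
The last choice is possible because more than $6n^2$ citizens are left for $A$. Put $G=\{g_1,g_2\}$ and $L=M\cup T$, so that $|L|=\ell$.

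Here $t=7n^2$. A giant exceeds $t$ together with the other giant, with one state of $A$, or with five states of $M$. It does not exceed $t$ together with four states of $M$ and all of $T$. The states outside $G$ have total population $6n^2+10n-2\le t$. So the following sets do \emph{not} block:
\begin{itemize}
\item[(N1)] sets with at most three members;
\item[(N2)] sets with fewer than $m$ members and no giant;
\item[(N3)] sets with fewer than $m$ members that consist of one giant and of states in $L$, at most four of them in $M$.
\end{itemize}

Write $M=M_1\cup M_2$ with $|M_1|=|M_2|=5$ and $M_1\cap M_2=\{\mu\}$. Put $X_i=\{g_i\}\cup M_i$, and fix $Z\subseteq L\setminus\{\mu\}$ with $|Z|=m$. The sets $X_1$, $X_2$ and $Z$ block. Note that $|Z\cap M|\le8$ and $|Z\cap T|\ge5$.

\subsection{The trades}
Let $\BB(v_{EU})$ be the union of $d$ threshold families, which we call \emph{colours}. No colour contains all sets on the left of a trade whose right side consists of non-blocking sets. In every trade in this subsection, each set on the right is of type (N1), (N2) or (N3).

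The $2k$ pairs $\{g_i,a\}$ with $a\in A$ are the \emph{side cores}. Together with $G$ they form the $2k+1$ \emph{cores}. An \emph{edge} is a two-element subset of $L$. A colour \emph{has the edge $e$ at the core $P$} if it contains $P\cup e$. Every such set blocks, so at each core the colours cover the complete graph on $L$. A core \emph{owns} a colour if that colour has two disjoint edges at it. Fix colours $\xi_1,\xi_2,\zeta$ that contain $X_1,X_2,Z$ respectively.

\begin{lemma}\label{facts}
Let $P$ and $Q$ be distinct cores.
\begin{enumerate}
\item[(a)] If a colour has $e$ at $P$ and $f$ at $Q$, then $e\cap f\ne\emptyset$. If moreover $P\cap Q=\emptyset$, then $e=f$.
\item[(b)] A colour owned by $Q$ is not owned by $P$. It has at most two edges at $P$, and none if $P\cap Q=\emptyset$.
\item[(c)] The colours $\xi_1,\xi_2,\zeta$ are distinct. None of them has an edge $e\subseteq T$ at any core, and $\zeta$ has no edge at any side core.
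\item[(d)] If $\xi_2$ has $e$ at $\{g_1,a\}$ and $f$ at $\{g_1,a'\}$, where $a,a'\in A$ are distinct, then $e=f$. The same holds with the indices $1$ and $2$ exchanged.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) If $P\cap Q=\{x\}$ and $e\cap f=\emptyset$, use the trade
$$P\cup e,\ Q\cup f\ \to\ P\cup Q,\ \{x\}\cup e\cup f .$$
Disjoint cores have the form $\{g_1,a\}$ and $\{g_2,a'\}$. For these and $e\ne f$, use
$$P\cup e,\ Q\cup f\ \to\ G\cup(e\cap f),\ \{a,a'\}\cup e\cup f .$$

(b) Let the colour have disjoint edges $f,f'$ at $Q$. If $P\cap Q=\emptyset$, apply (a). If $P\cap Q=\{x\}$, then disjoint edges $e,e'$ at $P$ are excluded by
\begin{multline*}
P\cup e,\ P\cup e',\ Q\cup f,\ Q\cup f'\\
\to\ P\cup Q,\ P\cup Q,\ \{x\}\cup e\cup e',\ \{x\}\cup f\cup f' .
\end{multline*}
By (a), the edges at $P$ meet both $f$ and $f'$, so they lie in a $4$-cycle. As no two are disjoint, there are at most two.

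(c) For an edge $f\subseteq Z\cap T$, the trades
\begin{align*}
X_1,\ X_2\ &\to\ G\cup\{\mu\},\ M,\\
X_i,\ Z\ &\to\ (X_i\setminus\{\mu\})\cup f,\ (Z\setminus f)\cup\{\mu\}
\end{align*}
show that the three colours are distinct. For any core $P$ and any edge $e\subseteq T$, the assertion about $\xi_i$ follows from
$$P\cup e,\ X_i\ \to\ P\cup\{\mu\},\ (X_i\setminus\{\mu\})\cup e .$$
For $\zeta$ and an arbitrary edge $e$ at a side core, choose an edge $f\subseteq(Z\cap T)\setminus e$ and use
$$\{g_i,a\}\cup e,\ Z\ \to\ \{g_i\}\cup e\cup f,\ \{a\}\cup(Z\setminus f).$$
For $\zeta$ and an edge $e\subseteq T$ at $G$, choose a four-element set $Z'\subseteq Z\setminus e$ with as many members in $M$ as possible. Then $Z\setminus Z'$ has at most four members in $M$, and we use
$$G\cup e,\ Z\ \to\ \{g_1\}\cup e\cup Z',\ \{g_2\}\cup(Z\setminus Z').$$

(d) If $e\ne f$, use
\begin{multline*}
\{g_1,a\}\cup e,\ \{g_1,a'\}\cup f,\ X_2\\
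\to\ G\cup(e\cap f),\ \{g_1\}\cup e\cup f,\ \{a,a'\}\cup M_2 .
\end{multline*}
The other assertion is symmetric.
\end{proof}

Call a colour \emph{private to $P$} if it has an edge at $P$ and none at any other core. Lemma \ref{facts}(a) gives:
\begin{itemize}
\item[($*$)] If a colour is not private to $P$, then some two vertices of $L$ meet all its edges at $P$.
\end{itemize}

\subsection{Proof of Theorem \ref{lower}}
By Theorem \ref{upper} it suffices to show that $d\ge k+\ell$. Suppose that $d\le k+\ell-1$, so that in particular $d\le2k+3$. Let $U$ be the set of side cores that own no colour. Below, (a)--(d) refer to Lemma \ref{facts}.

\medskip\noindent
\emph{Case 1: $U$ contains disjoint cores $P$ and $Q$.} Let $q$ colours have edges at both. Let $r_P$ colours have edges at $P$ but not at $Q$, and define $r_Q$ likewise. By (a), each of the $q$ common colours has just one edge at each of the two cores. Lemma \ref{graph} gives $r_P+q/3\ge\ell-2$ and $r_Q+q/3\ge\ell-2$. Counting $\zeta$ as well, we obtain
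$$d\ge r_P+r_Q+q+1\ge2\ell-3\ge k+\ell,$$
a contradiction.

\medskip\noindent
\emph{Case 2: no two cores in $U$ are disjoint, but two contain the same giant.} By symmetry, let these be $P=\{g_1,a\}$ and $P'=\{g_1,a'\}$. For $x\in A$, the core $Q_x=\{g_2,x\}$ is disjoint from $P$ or from $P'$, so it owns a colour $\omega_x$. By (b) and (c), these $k$ colours and $\zeta$ are distinct. Call the other colours \emph{free}. There are at most $\ell-2$ of them.

By (b) and (c), the only non-free colour that can have edges at $P$ is $\omega_a$, and it has at most two. By Lemma \ref{graph}, there are therefore exactly $\ell-2$ free colours, and each has an edge at $P$. Likewise each has an edge at $P'$. By (a), each has at most one edge at any $Q_x$. So the colours other than $\omega_x$ cover at most
$$(\ell-2)+2(k-1)\le3\ell-10<\binom{\ell-2}2$$
edges at $Q_x$. By ($*$), $\omega_x$ is private to $Q_x$.

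Thus the $\ell-2$ free colours alone cover all edges at $P$. Each has at least three edges there, since otherwise Lemma \ref{graph} would fail with $r=\ell-3$ and $q\le2$. The same holds at $P'$. By (d), $\xi_2$ is not free. By (a), no free colour has an edge at any $Q_x$. Hence $\omega_x$ has every edge at $Q_x$, including those inside $T$. Now (c) shows that $\xi_2$ is neither some $\omega_x$ nor $\zeta$, a contradiction.

\medskip\noindent
\emph{Case 3: each giant lies in at most one core of $U$.} Then $|U|\le2$. Choose an owned colour for each side core outside $U$. Apart from these $2k-|U|$ distinct colours and $\zeta$, there are at most $|U|+2$ colours, which we call \emph{free}. A side core $P$ meets exactly $k$ other side cores. So by (b), the colours chosen for other cores cover at most $2k$ edges at $P$. Since $k\ge11$, we have
\begin{equation}\label{few}
2k<\binom{k-3}2\le\binom{\ell-6}2 .
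\end{equation}

If $P\in U$, then by Lemma \ref{graph} the at most four free colours leave at least $\binom{\ell-4}2$ edges uncovered at $P$. This contradicts (\ref{few}). Hence $U=\emptyset$, and there are at most two free colours.

Suppose that a side core $P$ has no private colour. By ($*$), its chosen colour and the free colours then leave at least $\binom{\ell-6}2$ edges uncovered at $P$, again contrary to (\ref{few}). So each of the $2k$ side cores has a private colour. At most three colours remain to cover the edges at $G$. As $\ell\ge8$, ($*$) shows that one of them is private to $G$.

Let $\varphi$ be the number of colours that are private to no core. We have shown that
$$\varphi\le d-(2k+1)\le\ell-k-2\le2 .$$
Therefore $|T|=\ell-9\ge k+\varphi-7\ge\varphi+4\ge2\varphi+2$. By ($*$), at every core these $\varphi$ colours miss some edge inside $T$. So each of the $2k+1$ cores has a private colour with an edge inside $T$. By (c), $\xi_1$, $\xi_2$ and $\zeta$ are three further colours. Hence $d\ge2k+4$, a contradiction. \qed

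\subsection{A remark on other blocking minorities}
For each fixed $b\ge3$, the order $n^{b-2}$ in Theorem \ref{rep} is also best possible when the quota is unrestricted. We use an error-correcting code, as in \cite{OKM} and \cite{K}.

Let $p\ge b$ be prime and $n=bp$. Take players $(i,x)$ with $1\le i\le b$ and $x\in\mathbb F_p$. Give $(i,x)$ weight $2^{b-i}$, and choose the quota of $v$ so that $t=2^b-2$. Every set $\{(1,x_1),\ldots,(b,x_b)\}$ has weight $t+1$ and blocks $v\vee v_{n-b+1}$. Consider the $p^{b-2}$ such sets with $\sum x_i=\sum ix_i=0$ in $\mathbb F_p$. Since $1,\ldots,b$ are distinct modulo $p$, any two of them, $B$ and $B'$, differ in at least three positions $i<j<h$.

Move the player in position $i$ from $B'$ to $B$, and the players in positions $j$ and $h$ from $B$ to $B'$. The first resulting set has $b-1$ members. The second has weight at most $t$, because $2^{b-j}+2^{b-h}<2^{b-i}$. Neither blocks, so no threshold family of blocking sets contains both $B$ and $B'$. Hence $\dim(v\vee v_{n-b+1})\ge(n/b)^{b-2}$.

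\section{Conclusion}
The upper bounds in \cite{KN}, \cite{CCN} and \cite{LMS} are tied to particular population tables. Sorting the blocking sets by their largest members gives bounds for all tables, and for $n\ge27$ the worst case is exactly $n-2$. Our extremal example has two states with almost $35\%$ of the population each. Some very large state is necessary for the dimension to exceed $25$, by Corollary \ref{quarter}. For realistic data, Corollary \ref{eight} offers a simple test: the dimension stays at most $8$, under any enlargement or demographic change, for as long as its two inequalities hold.

\end{document}
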